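# Single Node Service Provision with Fixed Charges: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single node service provision problem, a provider divides the capacity of one computer among $n$ subservices. Installing a subservice takes up capacity and brings a fixed charge, which may have either sign. Dye, Stougie and Tomasgard gave pseudo-polynomial time algorithms and a fully polynomial time approximation scheme for this problem.

This paper derives those results from one recursion. The proof does not sort the subservices, single out a partly served one, or use the LP-relaxation. For integer data with positive capacity $S$ and positive optimal profit $\pi^{OPT}$, it gives exact algorithms using $O(nS)$ and $O(n\pi^{OPT})$ arithmetic operations, and a scheme using $O(n^2/\epsilon)$ operations for relative error $\epsilon\in(0,1)$. Each bound is a factor $\log S$ below the original one.

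**Keywords:** service provision, fixed charges, knapsack problem, dynamic programming, fully polynomial approximation scheme.

## 1 Introduction

A node in a telecommunication network has $S$ units of processing capacity, and its owner must decide which of $n$ software *subservices* to run on it. Installing subservice $j$ uses $r_j$ units and adds a *fixed charge* $c_j$ to the profit. Once installed, it can meet up to $d_j$ units of demand, each using one unit of capacity and earning $q_j$. The data satisfy $r_j,d_j,q_j,S\in\mathbb Z_+=\{0,1,\dots\}$ and $c_j\in\mathbb Z$.

Let $z_j$ record whether $j$ is installed and let $x_j$ be the demand met. The problem, called (FSP), is

$$
\begin{array}{lll}
\max & \sum_{j=1}^n (c_jz_j+q_jx_j)\\[2pt]
\text{s.t.} & \sum_{j=1}^n (r_jz_j+x_j)\le S,\\[2pt]
& 0\le x_j\le d_jz_j,\quad z_j\in\{0,1\}, & j=1,\dots,n.
\end{array}
\tag{1}
$$

Its optimal value is denoted by $\pi^{OPT}$.

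**Assumption 1** *$n\ge1$, $S\ge1$, and every $j$ has $r_j+d_j\le S$ and $c_j+q_jd_j>0$.*

This loses no generality. In $O(n)$ time, delete the subservices with $r_j>S$, replace $d_j$ by $\min\{d_j,S-r_j\}$, and then delete those with $c_j+q_jd_j\le0$. If nothing remains, or if $S=0$, installing all that remain is optimal.

Dye, Stougie and Tomasgard [2] met (FSP) as the scenario subproblem of a stochastic program. Their main result is that it can be solved in $O(nS\log S)$ or $O(n\pi^{OPT}\log S)$ time, and approximated with relative error $\epsilon$ in $O(n^2\log S/\epsilon)$ time. They sort the subservices and describe an optimal solution in terms of one partly served, or critical, subservice. This leads to a dynamic program with four kinds of decision and two kinds of state, accelerated by a dominance rule and a sorted list. The scaling factor for their scheme comes from a separate analysis of the LP-relaxation.

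Later work on related problems also uses a critical item. Aardal et al. [1] enumerate it in a single-sink location problem. Goldberg, Poss and Marmor [5] treat what is essentially the case $r_j=0$, $c_j\le0$, and reach $O(n^2/\epsilon)$ time. Their dynamic program rests on the fact that, after sorting, the items following the critical one may be left out. This fails when charges can be positive. McLay and Jacobson [10] give dynamic programs and an approximation scheme for the closely related bounded set-up knapsack problem.

The techniques used below have well-known antecedents. Shaw and Wagelmans [11] evaluate a stage of a lot-sizing recursion with piecewise linear costs in linear time, and part (i) of Theorem 1 is in essence their observation. The block method for minima over a moving window is due to van Herk [12] and to Gil and Werman [4]. Profit scaling goes back to Ibarra and Kim [7] and Lawler [9]. Rounding whole profit or cost functions appears in Kovalyov [8] and in van Hoesel and Wagelmans [13]. Finding the scale by repeated runs of a scaled recursion is familiar from restricted shortest paths [3, 6].

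The contribution of this paper is to combine these ideas into a short, self-contained proof of the following theorem, which contains the main result of [2]. Time is measured in arithmetic operations, including comparisons and rounding.

**Theorem 1** *For (FSP) with integer data as above, pre-processed to satisfy Assumption 1,*

*(i) an optimal solution can be found in $O(nS)$ time;*

*(ii) an optimal solution can be found in $O(n\pi^{OPT})$ time;*

*(iii) for every $\epsilon\in(0,1)$, a feasible solution with profit at least $(1-\epsilon)\pi^{OPT}$ can be found in $O(n^2/\epsilon)$ time.*

*The solutions are integral, and the same bounds hold for space.*

Section 2 gives the recursion and proves (i). Section 3 applies the same recursion with the roles of profit and capacity exchanged, and proves (ii) and (iii).

## 2 Dynamic programming approach

Problem (1) has an integral optimal solution. Indeed, once $z$ is fixed the remaining capacity is an integer, and giving it to the installed subservices in order of non-increasing $q_j$ is optimal. It is therefore enough to select for each $j$ one *decision* $(z_j,x_j)$, which is either $(0,0)$ or $(1,x)$ with $x\in\{0,\dots,d_j\}$.

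The profit of an installed subservice is linear in the capacity it receives. Conversely, the capacity needed to earn a given profit is piecewise linear, up to rounding. One definition covers both views.

**Definition 1** *A ramp is a function on $\mathbb Z_+$ that equals $\lceil\alpha+\beta k\rceil$ for $a\le k\le b$ and $\infty$ elsewhere. It is given by rationals $\alpha,\beta$ and integers $0\le a\le b$.*

**Lemma 1** *Let each of $w_1,\dots,w_n$ be given as the pointwise minimum of at most three ramps, and put*

$$
W(t)=\min\Big\{\sum_{j=1}^n w_j(k_j)\ :\ k_1,\dots,k_n\in\mathbb Z_+,\ \sum_{j=1}^n k_j=t\Big\}.
$$

*For any integer $T\ge1$, the values $W(0),\dots,W(T)$, and a minimizer for any one finite value among them, can be found in $O(nT)$ time.*

*Proof.* Start from $f_0(0)=0$ and $f_0(t)=\infty$ for $t>0$, and let

$$
f_j(t)=\min_{0\le k\le t}\{f_{j-1}(t-k)+w_j(k)\},\qquad t=0,\dots,T.
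\tag{2}
$$

Then $f_n(t)=W(t)$. Given the table, a minimizer is traced back by evaluating (2) directly at one state per stage, in $O(nT)$ time. It remains to compute a stage in $O(T)$ time, and this may be done one ramp at a time.

Put $u(i)=f_{j-1}(i)-\beta i$. The finite values of $f_{j-1}$ are integers and rounding up is monotone. Substituting $i=t-k$ therefore shows that the ramp contributes

$$
\Big\lceil\, \alpha+\beta t+\min\{u(i): \max(0,t-b)\le i\le t-a\}\Big\rceil
\tag{3}
$$

to (2) when $t\ge a$, and $\infty$ when $t<a$.

Cut $0,\dots,T$ into consecutive blocks of length $m=b-a+1$, the last possibly shorter. A forward and a backward scan give the minimum of $u$ on every prefix and every suffix of every block. The range of $i$ in (3) either has exactly $m$ elements, or has fewer and starts at $0$. So it is a prefix of a block, or a suffix of one block followed by a prefix of the next. Each value (3) thus takes constant time. ∎

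*Proof of Theorem 1(i).* Let $w_j(k)$ be minus the largest profit of a decision for $j$ that uses exactly $k$ units of capacity, or $\infty$ if there is none. This is the minimum of two ramps:

$$
0\quad\text{for } k=0,\qquad\qquad -c_j-q_j(k-r_j)\quad\text{for } r_j\le k\le r_j+d_j .
$$

Then $\pi^{OPT}=-\min_{0\le t\le S}W(t)$, and Lemma 1 with $T=S$ gives an optimal solution. ∎

## 3 Fully polynomial approximation scheme

Now let the state count profit, in units of size $K$. The total profit of a subservice is rounded, rather than its coefficients, so a partly served subservice needs no special treatment.

**Lemma 2** *Given a rational $K$ with $0<K\le\pi^{OPT}$, a feasible integral solution with profit at least $\pi^{OPT}-nK$ can be found in $O(n\pi^{OPT}/K)$ time, without knowing $\pi^{OPT}$. For $K=1$ the solution is optimal.*

*Proof.* For $k\in\mathbb Z_+$, let $w_j(k)$ be the least capacity used by a decision for $j$ that earns at least $kK$, or $\infty$ if there is none. The subservice can be left out, installed idle, or installed with just enough demand met. Accordingly, $w_j$ is the minimum of the three ramps

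$$
\begin{array}{ll}
0 & \text{for } k=0,\\[2pt]
r_j & \text{for } kK\le c_j,\\[2pt]
r_j+\lceil (kK-c_j)/q_j\rceil & \text{for } c_j<kK\le c_j+q_jd_j .
\end{array}
$$

A line that applies to no $k\in\mathbb Z_+$ is omitted. In particular, the third is omitted when $q_j=0$.

If $W(t)\le S$, the decisions behind a minimizer form a feasible solution with profit at least $tK$. Since $W(0)=0$, there is a largest $P$ with $W(P)\le S$, and $P\le\pi^{OPT}/K$. Return the solution belonging to $W(P)$.

To bound its profit, take an integral optimal solution $(z,x)$ and put $p_j=c_jz_j+q_jx_j$. Each $p_j$ is non-negative, as otherwise leaving out $j$ would be an improvement. By definition $w_j(\lfloor p_j/K\rfloor)\le r_jz_j+x_j$, and the right-hand sides sum to at most $S$. Hence

$$
KP\ \ge\ K\sum_{j=1}^n\lfloor p_j/K\rfloor\ \ge\ \pi^{OPT}-nK .
$$

For $K=1$ the middle term equals $\pi^{OPT}$, because the $p_j$ are integers.

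It remains to find $P$. Each $w_j$ is non-decreasing, so lowering a positive $k_j$ by one shows that $W$ is non-decreasing too. Apply Lemma 1 with $T=1,2,4,\dots$ until $W(T)>S$, at which point $P<T$ can be read from the table. The last $T$ is at most $\max\{1,2P\}\le2\pi^{OPT}/K$, so the total time is $O(n\pi^{OPT}/K)$. ∎

*Proof of Theorem 1(ii) and (iii).* Let $L=\max_j(c_j+q_jd_j)$. By Assumption 1 any single subservice can be served in full, so

$$
1\le L\le\pi^{OPT}\le nL .
$$

Part (ii) is Lemma 2 with $K=1$.

For (iii), apply Lemma 2 with $K=L,\,L/2,\,L/4,\dots$, and stop as soon as the profit $\tilde\pi$ of the returned solution satisfies $nK\le\epsilon\tilde\pi$. At that point

$$
\pi^{OPT}-\tilde\pi\ \le\ nK\ \le\ \epsilon\,\pi^{OPT}.
$$

A run takes $O(n\rho)$ time, where $\rho=\pi^{OPT}/K$. This ratio is at most $n$ in the first run and doubles from each run to the next. A run that fails the stopping test has

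$$
\rho\ \le\ \tilde\pi/K+n\ <\ n/\epsilon+n\ \le\ 2n/\epsilon .
$$

So the process stops, and the last run has $\rho\le4n/\epsilon$. The ratios of all runs sum to at most $8n/\epsilon$, which gives $O(n^2/\epsilon)$ time. ∎

In all three parts, space is bounded by time. The numbers in (iii) also stay short. Finite table entries are integers between $0$ and $nS$, and $K=L/2^h$ with $2^h\le\rho\le4n/\epsilon$. The fractions in (3) arise only from the third ramp and have the common denominator $2^hq_j$. The scheme is therefore fully polynomial in the bit model as well.

## 4 Conclusions

Both exact algorithms and the approximation scheme for (FSP) come from recursion (2). Three observations account for the shortness of the proof.

- All service levels of a subservice can be examined in linear time per stage. Nothing is then gained by knowing that only one subservice is partly served, so the structural lemmas, the two kinds of state and the dominance list of [2] are not needed.
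- Ramps describe both profit as a function of capacity and capacity as a function of scaled profit. One lemma therefore serves all three algorithms, for charges of either sign.
- The time in Lemma 2 is proportional to $\pi^{OPT}/K$, so the bound for the whole search over $K$ is at most twice the bound for its last run. This replaces the LP-relaxation and the greedy heuristic.

The auxiliary results of [2] on the LP-relaxation are neither used nor reproved here, and no computational comparison has been made.
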